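# Polynomial Input-to-state Stability of Quadratic Systems Implies Neither Strong nor Semi-uniform Integral Input-to-state Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct polynomially input-to-state stable systems that are neither strongly input-to-state stable nor semi-uniformly integral input-to-state stable. They evolve on a Hilbert space and have a diagonalizable generator with compact resolvent, a bounded real-quadratic nonlinearity, and one additive input. A pulse of fixed amplitude and arbitrarily short duration can prevent a solution starting in the domain of the generator from ever converging to zero. The degree two is minimal. For nonlinearities that are Lipschitz on bounded sets and either affine or holomorphic in the state, we prove that semi-uniform input-to-state stability implies both properties and that polynomial rates are preserved.

## 1 Introduction

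Let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on a Banach space $X$, let $U$ be another Banach space, and consider

$$\dot x(t)=Ax(t)+F\big(x(t),u(t)\big),\quad t\ge0;\qquad x(0)=x_0.\tag{1.1}$$

Throughout, $F:X\times U\to X$ is Lipschitz on bounded sets and inputs are essentially bounded. We compare three properties, defined precisely in Section 2.

- *Semi-uniform input-to-state stability (ISS)* consists of uniform global stability and an estimate $\|x(t)\|\le\kappa(\|x_0\|_A,t)+\mu(\|u\|_\infty)$ for $x_0\in D(A)$. It is called *polynomial ISS* when $\kappa$ decays polynomially in $t$.
- *Semi-uniform integral ISS (iISS)* is the variant in which the input is measured by an integral.
- *Strong ISS* asks for decay from every $x_0\in X$, at a speed that may depend on $x_0$.

ISS and iISS are due to Sontag [14, 15], and the first implies the second for ordinary differential equations [1, 15]. This implication has been extended to time-varying equations under suitable continuity assumptions [4], and recently to linear infinite-dimensional systems with unbounded input operators [2]. See also [6, 8] for nonlinear infinite-dimensional systems. All these results involve decay that is uniform on bounded subsets of $X$. Strong ISS and weaker notions are studied in [9, 10, 13], which contain counterexamples to several other implications.

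Wakaiki [17] introduced the semi-uniform notions to obtain a class between uniform ISS and strong ISS. Estimates of this kind have since been derived for saturated passive systems [7] and Timoshenko equations [3]. It is proved in [17, Section 3.4] that semi-uniform ISS implies strong ISS if the system is linear or $F$ is additive in the state. For such systems, the state therefore tends to zero whenever the input does. The relation between semi-uniform ISS and semi-uniform iISS is left open in [17, Section 6].

We show that these results do not extend to quadratic nonlinearities, and that semi-uniform ISS does not imply semi-uniform iISS. Our examples have the form

$$\dot x=Ax+Q(x)+bu$$

on a Hilbert space, where $A$ is diagonalizable with compact resolvent, $Q$ is a bounded real-quadratic map, and $u$ is scalar. They are polynomially ISS with every parameter. Nevertheless, for each $\delta>0$ there are $x_0\in D(A)$ and an input supported in $[0,\delta]$, with amplitude bounded independently of $\delta$, such that $\|x(t)\|\ge1$ for all $t$. Linear examples in [17, Sections 4.1 and 5] show that semi-uniform iISS does not imply semi-uniform ISS either, so the two notions are independent.

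The construction is optimal in three respects.

1. *Degree.* If $F$ is affine in the state, or holomorphic in the state on a complex space, then semi-uniform ISS implies strong ISS and semi-uniform iISS. Polynomial ISS then implies polynomial iISS with the same parameter.
2. *Dependence on the graph norm.* On bounded subsets of $X$, the constants in the decay estimate can be made to grow arbitrarily slowly with $\|x_0\|_A$. If they do not grow, no such pulse exists.
3. *Smoothness of the input vector.* Alternatively, one can have $b\in D((-A)^\beta)$ for every $\beta<1$. If $b\in D(A)$, no such pulse exists.

We also show that strong ISS implies semi-uniform ISS when $A$ has compact resolvent. Within that class of nonlinear systems, semi-uniform ISS is therefore strictly weaker than strong ISS, which reverses the order known for semigroups.

Section 2 collects definitions and known results. The examples are built in Section 3, and the positive results are proved in Section 4.

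**Notation.** We write $\mathbb N_0:=\mathbb N\cup\{0\}$, $\mathbb R_+:=[0,\infty)$, and $\|x\|_A:=\|x\|+\|Ax\|$. The input space $\mathcal U:=L^\infty(\mathbb R_+,U)$ has norm $\|\cdot\|_\infty$. The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal L$, and $\mathcal{KL}$ are the usual classes of comparison functions. An operator is *diagonalizable* if it has nonempty resolvent set and a Riesz basis of eigenvectors. A *bounded real-quadratic map* is the restriction to the diagonal of a bounded real-bilinear map. The first unit vector of $\ell^2(\mathbb N_0)$ is $e_0$.

## 2 Basic facts on non-uniform input-to-state stability

Denote the system (1.1) by $\Sigma(A,F)$. The usual fixed point argument gives a unique maximal mild solution $\phi(\cdot,x_0,u)$, which is global unless it becomes unbounded in finite time. It depends causally on $u$ and satisfies

$$\phi(t+\tau,x_0,u)=\phi\big(t,\phi(\tau,x_0,u),u(\cdot+\tau)\big).$$

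**Definition 2.1** ([9, 17]). Suppose that all mild solutions are global. The estimates below are required for all $u\in\mathcal U$ and $t\ge0$. The system $\Sigma(A,F)$ is

1. *uniformly globally stable (UGS)* if there is $\gamma\in\mathcal K_\infty$ with
$$\|\phi(t,x_0,u)\|\le\gamma\big(\max\{\|x_0\|,\|u\|_\infty\}\big)\qquad\forall x_0\in X;\tag{2.1}$$
2. *semi-uniformly ISS* if it is UGS and there are $\kappa\in\mathcal{KL}$ and $\mu\in\mathcal K_\infty$ with
$$\|\phi(t,x_0,u)\|\le\kappa(\|x_0\|_A,t)+\mu(\|u\|_\infty)\qquad\forall x_0\in D(A);\tag{2.2}$$
3. *semi-uniformly iISS* if (2.1) holds for $u=0$ and there are $\kappa\in\mathcal{KL}$, $\theta\in\mathcal K_\infty$, and $\mu\in\mathcal K$ with
$$\|\phi(t,x_0,u)\|\le\kappa(\|x_0\|_A,t)+\theta\Big(\int_0^t\mu(\|u(s)\|_U)\,ds\Big)\qquad\forall x_0\in D(A);\tag{2.3}$$
4. *strongly ISS* if there are $\gamma,\mu\in\mathcal K_\infty$ and $\kappa:X\times\mathbb R_+\to\mathbb R_+$, with $\kappa(x_0,\cdot)\in\mathcal L$ for $x_0\neq0$ and $\kappa(x_0,t)\le\gamma(\|x_0\|)$, such that
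$$\|\phi(t,x_0,u)\|\le\kappa(x_0,t)+\mu(\|u\|_\infty)\qquad\forall x_0\in X.$$

In items 2 and 3, the system is called *polynomially ISS*, respectively *polynomially iISS*, *with parameter* $\alpha>0$ if $\kappa(r,t)=O(t^{-1/\alpha})$ as $t\to\infty$ for each $r>0$.

For a UGS system, Gronwall's inequality shows that $\phi(t,\cdot,u)$ is Lipschitz on bounded sets, uniformly for bounded $t$ and $\|u\|_\infty$. We will use the following characterizations from [9, Theorem 12] and [17, Section 3.3].

**Theorem 2.2.** *Consider the inequality*

$$\|\phi(t,x_0,u)\|\le\varepsilon+\mu(\|u\|_\infty).\tag{2.4}$$

1. *$\Sigma(A,F)$ is strongly ISS if and only if it is UGS and some $\mu\in\mathcal K_\infty$ has the following property: for all $\varepsilon>0$ and $x_0\in X$, there is $\tau$ such that (2.4) holds for all $t\ge\tau$ and $u\in\mathcal U$.*
2. *$\Sigma(A,F)$ is semi-uniformly ISS if and only if it is UGS and some $\mu\in\mathcal K_\infty$ has the following property: for all $\varepsilon,r>0$, there is $\tau$ such that, whenever $\|x_0\|_A\le r$ and $u\in\mathcal U$, (2.4) holds for some $t\le\tau$.*

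## 3 Counterexamples with quadratic nonlinearity

### 3.1 Main results

**Theorem 3.1.** *Let $\psi:\mathbb R_+\to[1,\infty)$ be continuous, nondecreasing, and unbounded. There exist a complex Hilbert space $X$, a diagonalizable operator $A$ with compact resolvent that generates an exponentially stable semigroup, a bounded real-quadratic map $Q:X\to X$, and $b\in X$ such that the following hold for $U=\mathbb C$ and $F(\xi,v):=Q(\xi)+bv$.*

1. *$\Sigma(A,F)$ is UGS. There are a continuous nondecreasing $\rho:\mathbb R_+\to\mathbb R_+$ and $\mu\in\mathcal K_\infty$ such that*
$$\|\phi(t,x_0,u)\|\le Ne^{-t/N}\|x_0\|+\mu(\|u\|_\infty),\qquad N:=\rho(\|x_0\|)+\psi(\|x_0\|_A),\tag{3.1}$$
*for all $x_0\in D(A)$, $u\in\mathcal U$, and $t\ge0$. In particular, $\Sigma(A,F)$ is polynomially ISS with every parameter $\alpha>0$.*
2. *There is $c>0$ such that, for every $\delta>0$, some $x_0\in D(A)$ and some real-valued $u\in\mathcal U$ satisfy*
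$$\|x_0\|\le c,\qquad\|u\|_\infty\le c,\qquad u=0\text{ on }[\delta,\infty),\qquad\inf_{t\ge0}\|\phi(t,x_0,u)\|\ge1.$$
3. *$\Sigma(A,F)$ is neither semi-uniformly iISS nor strongly ISS.*

**Theorem 3.2.** *For some function $\psi$ as above, the system in Theorem 3.1 can be chosen with $b\in D((-A)^\beta)$ for all $\beta\in(0,1)$.*

**Remark 3.3.** Theorem 3.1 fails for every bounded $\psi$. In that case (3.1), with $\psi$ replaced by $\sup\psi$, extends to all $x_0\in X$ by density. Applying it from time $\delta$ contradicts statement 2.

The example also survives a stricter definition of polynomial ISS. Take $\psi(r):=(1+r)^{\alpha/(1+\alpha)}$. Since $Ne^{-t/N}\le c_\alpha N^{1+1/\alpha}(1+t)^{-1/\alpha}$ for $N\ge1$, we obtain an estimate that is linear in the graph norm,

$$\|\phi(t,x_0,u)\|\le\tilde\rho(\|x_0\|)\frac{\|x_0\|_A}{(1+t)^{1/\alpha}}+\mu(\|u\|_\infty),$$

with $\tilde\rho$ nondecreasing.

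The construction has two parts. The first is a chain of modes whose $n$th member responds to the $n$th power of the input amplitude. A short strong pulse therefore leaves a larger high-frequency tail than any weak input acting on any initial state in $D(A)$. The second part is a damping mechanism that switches off only at the energy distribution left by one particular pulse. Assembling a counterexample from elementary quadratic interactions is in the spirit of Tao [16], although our interactions are different.

### 3.2 Auxiliary system

Put $k_n:=2^{n+1}$ for $n\in\mathbb N_0$. Take numbers $0<b_n\le2^{-n}$, $n\in\mathbb N$, and define

$$g_n:=b_n/k_n^2,\qquad\pi_0:=1,\qquad\pi_n:=g_1\cdots g_n.$$

Then $g_n\le1/32$ and $\pi_n\le2^{-n^2}$. Take frequencies satisfying

$$\omega_0\ge\omega_*,\qquad\omega_n\ge\omega_{n-1}/g_n\quad\forall n\in\mathbb N,\tag{3.2}$$

where $\omega_*\ge1$ is an absolute constant fixed in Lemma 3.5. Here *absolute* means independent of $(b_n)$ and $(\omega_n)$. Let $\nu_n:=\omega_n-\omega_{n-1}$, so that $\nu_n\ge\omega_n/2$. For $w\in\ell^2(\mathbb N_0)$, write

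$$E_n(w):=\sum_{m\ge n}|w_m|^2.$$

Consider the following equations with square-summable initial data, where $p_0\hat q_{-1}:=0$:

$$
\begin{aligned}
\dot p_n&=(i\nu_n-k_n)p_n+b_nu,&&n\in\mathbb N,\\
\dot{\hat q}_n&=(i\omega_n-k_n)\hat q_n+p_n\hat q_{n-1},&&n\in\mathbb N_0,\\
\dot{\hat w}_n&=i\omega_n\hat w_n+\hat q_n,&&n\in\mathbb N_0.
\end{aligned}\tag{3.3}
$$

They can be solved on $\mathbb R_+$ one coordinate at a time. The first equation gives

$$|p_n(t)|\le e^{-k_nt}|p_n(0)|+\frac{b_n}{k_n}\|u\|_\infty.\tag{3.4}$$

**Lemma 3.4.** *For $j\in\mathbb N$, set*

$$C_j:=\sum_{l\ge0}(2j)^l2^{-l(l+1)/2},\qquad C_j':=2(jC_j+2)^2/\pi_j^2.$$

1. *If $\|p(0)\|\le j$ and $\|u\|_\infty\le j$, then $\|\hat q(t)\|\le C_je^{-t}\|\hat q(0)\|$ for all $t\ge0$.*
2. *Suppose that $\|p(0)\|,\|\hat q(0)\|\le j$, that $\|u\|_\infty\le1$, and that $\nu_n|p_n(0)|$, $\omega_n|\hat q_n(0)|$, and $\omega_n|\hat w_n(0)|$ are at most $\omega_j$ for all $n>j$. Then*
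$$E_n(\hat w(t))\le C_j'16^n\pi_n^2\qquad\forall n>j,\ \forall t\ge0.$$

*Proof.* Let $P_n:=\sup_t|p_n(t)|$ and $m_n:=\sup_te^t|\hat q_n(t)|$. Then $m_0=|\hat q_0(0)|$. Variation of constants and $k_n-1\ge k_n/2$ give

$$m_n\le|\hat q_n(0)|+\frac{2P_n}{k_n}m_{n-1}\qquad\forall n\in\mathbb N.\tag{3.5}$$

For statement 1, (3.4) gives $2P_n/k_n\le2j\,2^{-n}$. Iterating (3.5), we obtain

$$m_n\le\sum_{l=0}^n(2j)^l2^{-l(l+1)/2}|\hat q_{n-l}(0)|.$$

Young's convolution inequality yields $\|(m_n)\|_{\ell^2}\le C_j\|\hat q(0)\|$, which proves the assertion.

For statement 2, let $n>j$. By (3.2), we have $\omega_j/\nu_n\le2g_n\le b_n/k_n$ and $\omega_j/\omega_n\le\pi_n/\pi_j$. Hence $2P_n/k_n\le4g_n$, and (3.5) becomes

$$\frac{m_n}{4^n\pi_n}\le\frac1{4^n\pi_j}+\frac{m_{n-1}}{4^{n-1}\pi_{n-1}}.$$

Since $m_j\le jC_j$, it follows that $m_n\le(jC_j+1)4^n\pi_n/\pi_j$. Therefore

$$|\hat w_n(t)|\le|\hat w_n(0)|+m_n\le(jC_j+2)4^n\pi_n/\pi_j.$$

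Consecutive values of the right-hand side have ratio $4g_{n+1}\le1/8$. Summing their squares completes the proof. ∎

Next we define the pulse. Fix $\chi\in C^\infty(\mathbb R)$ supported in $(0,1)$ with $0\le\chi\le1$ and $\int\chi\ge1/2$. For $n\in\mathbb N$, put

$$t_n:=\tfrac12-2^{-n},\qquad\chi_n(t):=\chi\big(k_n(t-t_n)\big),\qquad\vartheta_n:=\chi_n+\dot\chi_n/k_n.$$

Both $\chi_n$ and $\vartheta_n$ are supported in $(t_n,t_{n+1})$, an interval of length $1/k_n$. Define

$$u_*(t):=256\sum_{n\ge1}\vartheta_n(t)\cos(\nu_nt).$$

This function is smooth on $[0,1/2)$ and vanishes on $[1/2,\infty)$. It satisfies $\|u_*\|_\infty\le j_*$ for an absolute constant $j_*\in\mathbb N$.

**Lemma 3.5.** *The absolute constant $\omega_*$ can be chosen so that the solution of (3.3) with $u=u_*$, $p(0)=0$, and $\hat q(0)=e_0$ satisfies*

$$\Big|\int_0^\infty e^{-i\omega_nt}\hat q_n(t)\,dt\Big|\ge\frac{8^n\pi_n}{2}\qquad\forall n\in\mathbb N.$$

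*Proof.* We have

$$e^{-i\nu_nt}p_n(t)=128\,b_n\sum_{m\ge1}\sum_\pm\int_0^te^{-k_n(t-s)}\vartheta_m(s)e^{i(\pm\nu_m-\nu_n)s}\,ds.$$

The integral with $m=n$ and the plus sign equals $\chi_n(t)/k_n$. In every other integral, $|\pm\nu_m-\nu_n|\ge\omega_{\max\{m,n\}}/2$. The supremum and total variation of $s\mapsto e^{-k_n(t-s)}\vartheta_m(s)$ on $[0,t]$ are bounded by an absolute constant. Integration by parts therefore bounds the sum of the other integrals by an absolute multiple of $n/\omega_n$.

Since $\omega_n\ge\omega_*2^{n^2}$, we can fix $\omega_*$ so large that, for all $n\in\mathbb N$,

$$p_n(t)=\frac{128\,b_n}{k_n}e^{i\nu_nt}\big(\chi_n(t)+r_n(t)\big),\qquad\varepsilon_n:=\|r_n\|_\infty\le\frac{8^{-n-3}}{k_n}.$$

Write $\hat q_n(t)=128^n\pi_ne^{i\omega_nt}f_n(t)$. Then $f_0(t)=e^{-2t}$ and

$$f_n(t)=k_n\int_0^te^{-k_n(t-s)}\big(\chi_n(s)+r_n(s)\big)f_{n-1}(s)\,ds.\tag{3.6}$$

Each step increases the $L^\infty$-norm and the $L^1$-norm by a factor of at most $1+\varepsilon_n$. Thus $\|f_n\|_\infty\le2$ and $\|f_n\|_{L^1}\le1$.

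Set $c_n:=f_n(t_{n+1})$ and $\varepsilon_0:=0$, and note that $c_0=1$. For $n\ge2$, the function $\chi_{n-1}$ vanishes after $t_n$. Hence

$$\big|f_{n-1}(t)-c_{n-1}e^{-k_{n-1}(t-t_n)}\big|\le2\varepsilon_{n-1}\qquad\forall t\ge t_n,$$

and this also holds for $n=1$. Insert this estimate into the part of (3.6) that contains $\chi_n$. Using $k_{n-1}=k_n/2$, we obtain

$$
\begin{aligned}
\Big|c_n-c_{n-1}\int_0^1e^{s/2-1}\chi(s)\,ds\Big|&\le2\varepsilon_{n-1}+2\varepsilon_n,\\
\Big|k_n\int_0^\infty f_n(t)\,dt-c_{n-1}\int_0^1e^{-s/2}\chi(s)\,ds\Big|&\le2\varepsilon_{n-1}+k_n\varepsilon_n.
\end{aligned}
$$

Both integrals over $[0,1]$ exceed $1/6$, and both right-hand sides are at most $8^{-n}/3$. The first inequality gives $|c_n|\ge8^{-n}$ by induction. The second then gives

$$\Big|\int_0^\infty f_n(t)\,dt\Big|\ge\frac{8^{-n}}{k_n}=\frac{16^{-n}}2.$$

Multiplication by $128^n\pi_n$ proves the lemma. ∎

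### 3.3 Construction of the system

Define the absolute constants $\ell_0:=1/400$ and $\eta:=\ell_0/(4C_{j_*})$. Let $(p^*,q^*,w^*)$ solve (3.3) with input $u_*$ and initial value $(0,\eta e_0,\lambda e_0)$, where $\lambda\in\mathbb R$ is chosen below. Lemma 3.4 gives $\|q^*(t)\|\le\ell_0e^{-t}/4$. Hence there is $W\in\ell^2(\mathbb N_0)$ with

$$\big\|\big(e^{-i\omega_nt}w_n^*(t)\big)_n-W\big\|\le\ell_0e^{-t}/4.\tag{3.7}$$

Here $W_0=\lambda+\eta/2$. The other coordinates do not depend on $\lambda$, and $E_1(W)\le\ell_0^2/16$. Put

$$a_n:=\frac{2^{-n}E_n(W)}{k_n}=\frac{E_n(W)}{2\cdot4^n},\qquad n\in\mathbb N_0.$$

We have $\|a\|<1$ for $\lambda=-\eta/2$, and $\|a\|\to\infty$ as $\lambda\to\infty$. Choose $\lambda$ so that $\|a\|=1$.

Then $\frac12\|W\|^2\le1\le\frac12\sqrt{16/15}\,\|W\|^2$, so $4/3\le\|W\|\le\sqrt2$. By (3.7),

$$\|w^*(t)\|\ge1,\qquad|E_n(w^*(t))-E_n(W)|\le\ell_0e^{-t}\qquad\forall n\in\mathbb N_0,\ \forall t\ge0.\tag{3.8}$$

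By Lemma 3.5,

$$E_n(W)\ge\frac{\eta^2}4\,64^n\pi_n^2,\qquad a_n\ge\underline a_n:=\frac{\eta^2}8\,16^n\pi_n^2\qquad\forall n\in\mathbb N.\tag{3.9}$$

Let $X:=\ell^2(\mathbb N)\times\ell^2(\mathbb N_0)^3\times\mathbb C$, with elements $x=(p,q,w,y,z)$. With $p_0q_{-1}:=0$, our system is

$$
\begin{aligned}
\dot p_n&=(i\nu_n-k_n)p_n+b_nu,\\
\dot q_n&=(i\omega_n-k_n-1)q_n+zq_n+p_nq_{n-1},\\
\dot w_n&=(i\omega_n-1)w_n+q_n+zw_n,\\
\dot y_n&=-k_ny_n+2^{-n}E_n(w),\\
\dot z&=-z+2\sum_{n\ge0}a_ny_n-\|y\|^2.
\end{aligned}\tag{3.10}
$$

To put it in operator form, let $A_0$ be the diagonal operator given by the first term in each equation, with its maximal domain. Define $D(A):=D(A_0)$ and

$$
\begin{aligned}
Ax&:=A_0x+\Big(0,\,0,\,q,\,0,\,2\sum_na_ny_n\Big),\qquad b:=\big((b_n)_n,0,0,0,0\big),\\
Q(x)&:=\Big(0,\ (zq_n+p_nq_{n-1})_n,\ zw,\ \big(2^{-n}E_n(w)\big)_n,\ -\|y\|^2\Big).
\end{aligned}
$$

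The map $Q$ is bounded real-quadratic. The bounded invertible operator

$$Vx:=\Big(p,\ q,\ (w_n+q_n/k_n)_n,\ y,\ z+2\sum_n\frac{a_ny_n}{k_n-1}\Big)$$

maps $D(A_0)$ onto itself and satisfies $VA=A_0V$. The eigenvalues of $A_0$ have real part at most $-1$ and tend to infinity in modulus. Thus $A$ is diagonalizable, has compact resolvent, and generates an exponentially stable semigroup.

The coordinate vectors belong to $D(A^*)$. Hence the coordinates of a mild solution are absolutely continuous and satisfy (3.10) almost everywhere. Along a mild solution, set

$$S(t):=\int_0^t(z(s)-1)\,ds,\qquad\sigma:=\operatorname{Re}S,\qquad d:=\|y-a\|.$$

We will use the two identities

$$(q,w)=e^{S}(\hat q,\hat w),\qquad\ddot\sigma=-\dot\sigma-d^2.\tag{3.11}$$

In the first, $(p,\hat q,\hat w)$ is the solution of (3.3) with the same input and initial value $(p(0),q(0),w(0))$. The second follows from the last equation of (3.10) and $\|a\|=1$.

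### 3.4 Stability estimates

The constants in the next lemma do not depend on the frequencies. This lets us choose the frequencies afterwards to match a given $\psi$.

**Lemma 3.6.** *There are an absolute constant $K$ and a nondecreasing sequence $N_j\ge1$, depending on $(b_n)$ but not on $(\omega_n)$, with the following property. If $\|x_0\|\le j$ and $\|u\|_\infty\le j$, then the solution $x$ of (3.10) is global and satisfies:*

1. *$\|x(t)\|\le N_j\|x_0\|+\|u\|_\infty$ for all $t\ge0$;*
2. *$\|x(t)\|\le K+\|u\|_\infty$ for all $t\ge N_j$;*
3. *$\|x(t)\|\le N_je^{-t/N_j}\|x_0\|+\|u\|_\infty$ for all $t\ge0$, provided that also $x_0\in D(A)$, $\|x_0\|_A\le\omega_j$, and $\|u\|_\infty\le1$.*

*Proof.* All constants and times chosen in this proof depend only on $j$ and $(b_n)$. Put $R:=\|x_0\|$. By (3.11),

$$\dot\sigma(t)=e^{-t}\dot\sigma(0)-\int_0^te^{-(t-s)}d(s)^2\,ds.\tag{3.12}$$

Since $\dot\sigma(0)\le j$ and $1-e^{-1}\ge1/2$, integration gives, for $0\le s\le t$,

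$$\sigma(t)-\sigma(s)\le je^{-s},\qquad\sigma(t)\le j-\frac12\int_0^{\max\{t-1,0\}}d(\tau)^2\,d\tau.\tag{3.13}$$

From (3.4), Lemma 3.4, (3.11), and the last two equations of (3.10), we obtain

$$
\begin{aligned}
\|p(t)\|&\le Re^{-t}+\|u\|_\infty,\\
\|q(t)\|&\le e^jC_jRe^{-t},\\
\|w(t)\|&\le(1+C_j)Re^{\sigma(t)},\\
\|y(t)\|&\le Re^{-2t}+2\int_0^te^{-2(t-s)}\|w(s)\|^2\,ds,\\
|z(t)|&\le Re^{-t}+\int_0^te^{-(t-s)}\big(2\|y(s)\|+\|y(s)\|^2\big)\,ds.
\end{aligned}\tag{3.14}
$$

As $\sigma\le j$ and $R^2\le jR$, these bounds prove global existence and statement 1.

For statement 2, choose $\tau_1\ge0$ with $je^{-\tau_1}\le\ln2$ and $je^jC_je^{-\tau_1}\le1$. Variation of constants in the equation for $w$, together with (3.13) and (3.14), yields

$$\|w(t)\|\le2\|w(s)\|+2\int_s^t\|q(\tau)\|\,d\tau\le2\|w(s)\|+2\qquad(\tau_1\le s\le t).$$

Suppose that $\|w(t)\|\ge8$ for some $t\ge\tau_1+2$. Then $\|w\|\ge3$ on $[\tau_1,t]$. Since $\dot y_0=-2y_0+\|w\|^2$, we have

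$$\operatorname{Re}y_0\ge-1+\tfrac92(1-e^{-2})\ge2\qquad\text{on }[\tau_1+1,t].$$

As $a_0\le1$, it follows that $d\ge1$ on that interval. Now (3.13) and (3.14) give

$$8\le(1+C_j)\,j\,e^{j-(t-\tau_1-2)/2},$$

which bounds $t$ in terms of $j$. After that time, $\|w\|<8$. By (3.14), after a further time depending only on $j$,

$$\|p\|\le1+\|u\|_\infty,\qquad\|q\|\le1,\qquad\|y\|\le65,\qquad|z|\le66^2.$$

This proves statement 2.

For statement 3, the definition of $A$ shows that $\nu_n|p_n(0)|$, $\omega_n|q_n(0)|$, and $\omega_n|w_n(0)|$ are at most $\|x_0\|_A$. Thus part 2 of Lemma 3.4 applies. Fix $n>j$ with $e^{2j}C_j'\le\eta^24^n/8$. By (3.9) and (3.11),

$$E_n(w(t))\le e^{2j}C_j'16^n\pi_n^2\le\tfrac12E_n(W)\qquad\forall t\ge0.$$

The equation for $y_n$ then gives $\operatorname{Re}y_n(t)\le je^{-2t}+a_n/2$. Hence $d(t)\ge\underline a_n/4$ as soon as $je^{-2t}\le\underline a_n/4$. By (3.13), $e^{\sigma(t)}$ is bounded by a constant multiple of $e^{-\underline a_n^2t/32}$. Substitution into (3.14) proves statement 3, after enlarging $N_j$. ∎

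### 3.5 A non-decaying solution

**Lemma 3.7.** *Let $x_*$ be the solution of (3.10) with input $u_*$ and*

$$x_*(0):=\big(0,\ e^{\ell_0}\eta e_0,\ e^{\ell_0}\lambda e_0,\ a,\ 1\big).$$

*Then $x_*(t)\in D(A)$ for $0\le t<1/2$, and $\|x_*(t)\|\ge1$ for all $t\ge0$.*

*Proof.* Since $k_na_n\le2^{1-n}$, we have $x_*(0)\in D(A)$. A mild solution starting in $D(A)$ is classical on any compact time interval on which the nonlinearity is continuously differentiable in time and state [11, Theorem 6.1.5]. Regarding $X$ as a real space, we apply this to $(t,\xi)\mapsto Q(\xi)+bu_*(t)$ and obtain the first assertion.

Put $\ell:=\ell_0+\sigma$. For fixed $p$, the system (3.3) is linear in $(\hat q,\hat w)$. Therefore (3.11) and (3.12) give

$$E_n(w(t))=e^{2\ell(t)}E_n(w^*(t)),\qquad\dot\ell(t)=-\int_0^te^{-(t-s)}d(s)^2\,ds\le0.$$

We claim that $\dot\ell>-\ell/2$ on $\mathbb R_+$. This holds at $t=0$. Suppose that equality first occurs at $t=\tau$. Then $e^{t/2}\ell(t)$ is nondecreasing on $[0,\tau]$, so

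$$\ell_0e^{-t/2}\le\ell(t)\le\ell_0,\qquad\ell(s)\le e^{(t-s)/2}\ell(t)\qquad(0\le s\le t\le\tau).$$

On $[0,\tau]$ we also have $e^{2\ell}\le2$ and $e^{2\ell}-1\le3\ell$. By (3.8) and $E_n(W)\le2$,

$$|E_n(w(t))-E_n(W)|\le2\ell_0e^{-t}+6\ell(t)\le8\ell(t).$$

Now $y(0)=a$ and

$$\frac{d}{dt}(y_n-a_n)=-k_n(y_n-a_n)+2^{-n}\big(E_n(w)-E_n(W)\big).$$

Consequently, for $t\le\tau$,

$$d(t)\le10\int_0^te^{-2(t-s)}\ell(s)\,ds\le7\ell(t).$$

It follows that

$$-\dot\ell(\tau)\le49\ell_0\int_0^\tau e^{-(\tau-s)}\ell(s)\,ds\le98\ell_0\,\ell(\tau)<\ell(\tau)/2,$$

a contradiction. Thus the claim holds, and $\ell>0$ on $\mathbb R_+$. By (3.8), $\|x_*(t)\|\ge e^{\ell(t)}\|w^*(t)\|\ge1$. ∎

### 3.6 Proofs of the main results

*Proof of Theorem 3.1.* Take $b_n:=2^{-n}$, which determines the constants $N_j$ of Lemma 3.6. Then choose frequencies satisfying (3.2) and

$$\psi(\omega_n)\ge eN_{n+1}\qquad\forall n\in\mathbb N.\tag{3.15}$$

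Let $\rho$ be continuous and nondecreasing with $\rho(r)\ge eN_{\lfloor r\rfloor+1}$. Part 1 of Lemma 3.6 gives (2.1) with $\gamma(r):=(\rho(r)+1)r$. Put $\mu(r):=\gamma(r)+(K+1)r$.

Given $x_0\in D(A)$, let $j$ be the least positive integer with $\|x_0\|\le j$ and $\|x_0\|_A\le\omega_j$. Then

$$\|\phi(t,x_0,u)\|\le eN_je^{-t/N_j}\|x_0\|+\mu(\|u\|_\infty).$$

Indeed, this follows

- from part 3 of Lemma 3.6 if $\|u\|_\infty\le1$;
- from part 1 for $t\le N_j$, and from part 2 for $t\ge N_j$, if $1<\|u\|_\infty\le j$;
- from (2.1) if $\|u\|_\infty>j$.

If $j\le\lfloor\|x_0\|\rfloor+1$, then $eN_j\le\rho(\|x_0\|)$. Otherwise, minimality of $j$ gives $\|x_0\|_A>\omega_{j-1}$, and (3.15) gives $eN_j\le\psi(\|x_0\|_A)$. This proves (3.1). Thus (2.2) holds with $\kappa(r,t):=N(r)re^{-t/N(r)}$ and $N(r):=\rho(r)+\psi(r)$, which proves statement 1.

For statement 2, we may assume that $\delta\le1/2$. Take

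$$x_0:=x_*(1/2-\delta),\qquad u:=u_*(\cdot+1/2-\delta).$$

The solution $x_*$ is bounded by UGS, so Lemma 3.7 gives all the required properties.

If (2.3) held with some gains $\theta$ and $\tilde\mu$, then letting $t\to\infty$ along these solutions would give $1\le\theta(\delta\tilde\mu(c))$ for all $\delta>0$. This is impossible. Finally, the solution with initial state $x_*(1/2)$ and zero input does not tend to zero, so the system is not strongly ISS. ∎

*Proof of Theorem 3.2.* Define

$$\omega_0:=\omega_*,\qquad\omega_n:=(2^nk_n^2\omega_{n-1})^n,\qquad b_n:=\frac{k_n^2\omega_{n-1}}{\omega_n}=2^{-n}\omega_n^{1/n-1}.$$

Then $b_n\le2^{-n}$, and (3.2) holds. Choose $\psi$ to satisfy (3.15). The preceding proof applies unchanged.

Since $|i\nu_n-k_n|\le2\omega_n$, we have $\sum_n|i\nu_n-k_n|^{2\beta}b_n^2<\infty$ for every $\beta\in(0,1)$. As $Vb=b$, this means that $b\in D((-A)^\beta)$. ∎

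## 4 Sharpness of the counterexamples

In this section, $X$ and $U$ are again arbitrary Banach spaces.

### 4.1 Affine and holomorphic nonlinearities

The only terms in (3.10) that are not holomorphic are $E_n(w)$ and $\|y\|^2$. The next theorem shows that a counterexample needs some non-holomorphic term and cannot have lower degree.

Its proof borrows two known devices: telescoping along a perturbed trajectory, as in error analysis for differential equations [5], and truncation of large input values, as in [4]. Contraction properties of holomorphic maps are classical; see [12] for a recent use in stability theory.

**Theorem 4.1.** *Let $F$ be Lipschitz on bounded sets, and assume one of the following:*

1. *$F(\cdot,v)$ is real-affine for every $v\in U$;*
2. *$X$ is complex and $F(\cdot,v)$ is holomorphic on $X$ for every $v\in U$.*

*If $\Sigma(A,F)$ is semi-uniformly ISS, then it is strongly ISS and semi-uniformly iISS. If it is polynomially ISS with parameter $\alpha$, then it is polynomially iISS with parameter $\alpha$.*

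*Proof.* Let $\gamma$, $\kappa$, and $\mu$ be as in (2.1) and (2.2). We may assume that $\gamma(r)\ge r$.

*Step 1: Dependence on the initial state.* Fix $\xi,\zeta\in X$ and consider $\lambda\mapsto\phi(t,\xi+\lambda\zeta,u)$. In the first case, this map is affine on $\mathbb R$ by uniqueness of solutions.

In the second case, it is entire. Indeed, for bounded $\lambda$, UGS keeps all these solutions in one ball. We can therefore divide $[0,t]$ into finitely many intervals on which the Picard iterates converge uniformly in $\lambda$, and each iterate is holomorphic.

Affinity or the Schwarz lemma now gives, for every $\Lambda\ge1$,

$$\|\phi(t,\xi+\zeta,u)-\phi(t,\xi,u)\|\le\frac2\Lambda\sup_{|\lambda|\le\Lambda}\|\phi(t,\xi+\lambda\zeta,u)\|.\tag{4.1}$$

Suppose that $\|\xi\|,\|u\|_\infty\le R$ and $\|\zeta\|\le1$. Taking $\Lambda:=1/\|\zeta\|$ when $\zeta\ne0$, we obtain

$$\|\phi(t,\xi+\zeta,u)-\phi(t,\xi,u)\|\le2\gamma(R+1)\|\zeta\|\qquad\forall t\ge0.\tag{4.2}$$

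*Step 2: Strong ISS.* Let $x_0\in X$ and $\varepsilon>0$. Choose $\zeta$ with

$$x_0+\zeta\in D(A),\qquad\|\zeta\|\le1,\qquad2\gamma(\|x_0\|+1)\|\zeta\|\le\varepsilon/2,$$

and choose $\tau$ with $\kappa(\|x_0+\zeta\|_A,\tau)\le\varepsilon/2$. If $\|u\|_\infty\le\|x_0\|$, then (2.2) and (4.2) give (2.4) for $t\ge\tau$. Otherwise, $\|\phi(t,x_0,u)\|\le\gamma(\|u\|_\infty)$. Theorem 2.2, with gain $\mu+\gamma$, proves strong ISS.

*Step 3: Dependence on the input.* Put $M:=\sup_{0\le s\le1}\|T(s)\|$ and $x:=\phi(\cdot,x_0,u)$. Suppose that $\|x\|\le R$ on $[0,t]$ and $\|\tilde u\|_\infty\le R$. We claim that

$$\|x(t)-\phi(t,x_0,\tilde u)\|\le2M\gamma(R+1)\int_0^t\Delta(s)\,ds,\tag{4.3}$$

where $\Delta(s):=\|F(x(s),u(s))-F(x(s),\tilde u(s))\|$.

For a large integer $m$, put $s_l:=lt/m$ and

$$\xi_l:=\phi\big(t-s_l,x(s_l),\tilde u(\cdot+s_l)\big),\qquad\zeta_l:=\phi\big(t/m,x(s_l),\tilde u(\cdot+s_l)\big)-x(s_{l+1}).$$

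By UGS and Gronwall's inequality, there is $L_0$, independent of $l$ and $m$, such that

$$\|\zeta_l\|\le Me^{ML_0t/m}\int_{s_l}^{s_{l+1}}\Delta(s)\,ds.$$

In particular, $\|\zeta_l\|\le1$ for large $m$. The cocycle property and (4.2) give

$$\|\xi_{l+1}-\xi_l\|\le2\gamma(R+1)\|\zeta_l\|.$$

Since $\xi_0=\phi(t,x_0,\tilde u)$ and $\xi_m=x(t)$, summing and letting $m\to\infty$ proves (4.3).

*Step 4: Choice of the integral gain.* Take a continuous nondecreasing $L\ge1$ such that $L(r)$ is a Lipschitz constant of $F$ on $\{\|\xi\|\le r,\ \|v\|_U\le r\}$. Then

$$\|F(\xi,v)-F(\xi,0)\|\le L(\|\xi\|)L(\|v\|_U)\|v\|_U.$$

Define

$$R_h:=\gamma(h)+1,\qquad C(h):=2M\gamma(R_h+1)L(R_h),\qquad\mu_1(h):=(1+h)C(h)L(h)h.$$

Then $C\ge1$ and $\mu_1\in\mathcal K_\infty$. For fixed $t$ and $u$, set

$$J:=\int_0^t\mu_1(\|u(s)\|_U)\,ds.$$

Let $u^h$ equal $u$ where $\|u\|_U\le h$, and zero elsewhere. We show that, for $h\ge\max\{\|x_0\|,J\}$,

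$$\|\phi(t,x_0,u)-\phi(t,x_0,u^h)\|\le\frac J{1+h},\tag{4.4}$$

$$\|\phi(t,x_0,u)-\phi(t,x_0,0)\|\le C(h)J.\tag{4.5}$$

If $s\le t$ and $\|x\|\le R_h$ on $[0,s]$, then (4.3) gives

$$\|x(s)-\phi(s,x_0,u^h)\|\le C(h)\int_{[0,s]\cap\{\|u\|_U>h\}}L(\|u\|_U)\|u\|_U\le\frac J{1+h}<1.$$

Hence $\|x(s)\|<R_h$. By continuity, $\|x\|<R_h$ on all of $[0,t]$, and (4.4) follows. Applying (4.3) with $\tilde u=0$ gives (4.5).

*Step 5: The iISS estimate.* Put $\theta(J):=C(J)J+\sqrt J$. We show that, for each $n\in\mathbb N$, there is $\tau_n$ such that

$$\|\phi(t,x_0,u)\|\le\kappa(\|x_0\|_A,t)+\theta(J)\tag{4.6}$$

whenever $\|x_0\|_A\le n$, $t\ge\tau_n$, and $u\in\mathcal U$.

Let $\varepsilon:=1/C(n)$. If $J\ge n$, use (4.5) with $h=J$. If $J\le\varepsilon^2$, use (4.5) with $h=n$ and note that $C(n)J\le\sqrt J$. In both cases, (2.2) with zero input gives (4.6).

It remains to consider $\varepsilon^2<J<n$. Choose successively $h\ge n$, $\Lambda\ge1$, and $\tau_n$, depending only on $n$, so that

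$$\frac{2n}{1+h}\le\frac\varepsilon2,\qquad\frac{2(1+\mu(h))}\Lambda\le\frac\varepsilon2,\qquad\kappa(\Lambda n,\tau_n)\le1.$$

For $t\ge\tau_n$, apply (4.1) with $\xi=0$ and $\zeta=x_0$, and bound its right-hand side by (2.2). This gives

$$\|\phi(t,x_0,u^h)-\phi(t,0,u^h)\|\le\varepsilon/2.$$

Using (4.4) for both initial states $x_0$ and $0$, we obtain

$$\|\phi(t,x_0,u)\|\le\|\phi(t,0,u)\|+\varepsilon.$$

Since $\phi(t,0,0)=0$, (4.5) with $h=J$ gives $\|\phi(t,0,u)\|\le C(J)J$. As $\varepsilon<\sqrt J$, this proves (4.6).

For arbitrary $t$ and $r:=\|x_0\|_A$, (4.5) with $h=\max\{r,J\}$ gives

$$\|\phi(t,x_0,u)\|\le\kappa(r,t)+C(r)r+\theta(J).$$

Take a continuous nondecreasing $\bar\tau$ with $\bar\tau(r)\ge\tau_{\lfloor r\rfloor+1}$. Use the last bound for $t\le\bar\tau(r)$ and (4.6) for $t\ge\bar\tau(r)$. We obtain (2.3) with gains $\theta$, $\mu_1$ and the $\mathcal{KL}$ function

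$$\kappa_1(r,t):=\kappa(r,t)+C(r)re^{\bar\tau(r)-t}.$$

The added term decays exponentially, so polynomial rates are preserved. ∎

### 4.2 Input operators with range in the domain of the generator

The next result shows that Theorem 3.2 cannot be extended to $\beta=1$.

**Proposition 4.2.** *Let $F(\xi,v)=f(\xi)+Bv$, where $f$ is Lipschitz on bounded sets and $B:U\to X$ is a bounded linear operator with range in $D(A)$. If $\Sigma(A,F)$ is semi-uniformly ISS, then $\phi(t,x_0,u)\to0$ as $t\to\infty$ for all $x_0\in D(A)$ and all $u\in\mathcal U$ with $\lim_{\tau\to\infty}\|u(\cdot+\tau)\|_\infty=0$.*

*Proof.* The operator $AB$ is bounded by the closed graph theorem. Hence

$$x_{\rm lin}(t):=T(t)x_0+\int_0^tT(t-s)Bu(s)\,ds$$

is continuous in the graph norm and equals $x_0+\int_0^t(Ax_{\rm lin}+Bu)\,ds$. It is therefore locally Lipschitz. The solution $x:=\phi(\cdot,x_0,u)$ satisfies

$$x(t)=x_{\rm lin}(t)+\int_0^tT(s)f(x(t-s))\,ds.$$

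Fix $\tau>0$. There is $c>0$ such that, for $t\le\tau$ and $0<h\le1$,

$$\|x(t+h)-x(t)\|\le ch+c\int_0^t\|x(s+h)-x(s)\|\,ds.$$

Gronwall's inequality gives $\|x(\tau+h)-x(\tau)\|=O(h)$ as $h\downarrow0$. Since $F(x,u)$ is essentially bounded, we also have $\|x(\tau+h)-T(h)x(\tau)\|=O(h)$. The vectors

$$\xi_h:=\frac1h\int_0^hT(s)x(\tau)\,ds$$

satisfy $A\xi_h=(T(h)x(\tau)-x(\tau))/h$. Thus their graph norms are bounded by some $r_\tau$, and $\xi_h\to x(\tau)$. Applying (2.2) to $\xi_h$ and passing to the limit gives

$$\|x(t+\tau)\|\le\kappa(r_\tau,t)+\mu\big(\|u(\cdot+\tau)\|_\infty\big).$$

Let $t\to\infty$ and then $\tau\to\infty$. ∎

No range condition on $B$ restores the implication from polynomial ISS to strong ISS. Replacing $b$ by $0$ in Theorem 3.1 preserves polynomial ISS, as well as the non-decaying solution starting at $x_*(1/2)$.

### 4.3 Generators with compact resolvent

**Proposition 4.3.** *Let $F$ be Lipschitz on bounded sets and let $A$ have compact resolvent. If $\Sigma(A,F)$ is strongly ISS, then it is semi-uniformly ISS.*

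*Proof.* Let $\mu$ be as in part 1 of Theorem 2.2, and fix $\varepsilon,r>0$. The closure $\Omega$ in $X$ of $\{\xi\in D(A):\|\xi\|_A\le r\}$ is compact. For each $\xi\in\Omega$, choose $\tau_\xi$ such that

$$\|\phi(\tau_\xi,\xi,u)\|\le\varepsilon/2+\mu(\|u\|_\infty)\qquad\forall u\in\mathcal U.$$

By Lipschitz dependence on the initial state, (2.4) holds at $t=\tau_\xi$ for all $x_0$ in a neighborhood of $\xi$ and all $\|u\|_\infty\le r$. Finitely many of these neighborhoods cover $\Omega$. Let $\tau$ be the largest of the corresponding times.

If $\|u\|_\infty>r$, then $\|\phi(0,x_0,u)\|\le\|u\|_\infty$ for $x_0\in\Omega$. Hence part 2 of Theorem 2.2 applies with the gain $h\mapsto\mu(h)+h$. ∎

Theorem 3.1 shows that the converse of Proposition 4.3 is false.

## 5 Conclusion

For nonlinearities that are Lipschitz on bounded sets and affine or holomorphic in the state, semi-uniform ISS implies strong ISS and semi-uniform iISS. Both implications fail for real-quadratic systems, even under polynomial ISS with every parameter. The failure can occur with arbitrarily weak unbounded dependence on the graph norm or, alternatively, with an input vector in every $D((-A)^\beta)$, $\beta<1$.

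For additive inputs with range in $D(A)$, Proposition 4.2 excludes the single-pulse phenomenon. We have not determined whether semi-uniform ISS implies semi-uniform iISS under that range condition, since an input with a small integral may consist of infinitely many pulses.
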